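# Summarizing a Strongly Log-Concave Distribution Costs a Factor $2^{\Theta(k^2)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the mode of a strongly log-concave distribution on $k$-subsets can be approximated with sublinear memory. The known $2^{O(k^2)}$ guarantee for composable core-sets is tight, and the threshold for one streaming pass is exactly $2^{k(k-1)/2}$. For $r$ passes, up to order $k^{1/3}$, the best factor is $\exp(\Theta(k^2/r^3))$, apart from a factor $\log r$ in the exponent.

## 1 Introduction

Let $V$ be a set of $n$ items and let $2\le k\le n$. We work with unnormalized distributions $p:\binom Vk\to\mathbb R_{>0}$ and their generating polynomials
$$g(x)=\sum_{|S|=k}p(S)\prod_{i\in S}x_i .$$
Write $\mathrm{OPT}(P)$ for the largest value of $p$ on a $k$-subset of $P$, or $0$ if there is none. Mode finding, or MAP inference, within a factor $\alpha$ asks for a set $S$ with $\alpha\,p(S)\ge \mathrm{OPT}(V)$. We put $\rho=\max p/\min p$.

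**Definition 1** (Gurvits, 2009). The distribution $p$ is *strongly log-concave* (SLC) if $g$ and all its nonzero iterated partial derivatives are log-concave on the positive orthant.

**Definition 2** (Indyk et al., 2014). A map $P\mapsto c(P)\subseteq P$, which may depend on all of $p$, is an *$\alpha$-composable core-set* if $\alpha\,\mathrm{OPT}(\bigcup_i c(P_i))\ge \mathrm{OPT}(\bigcup_i P_i)$ for all $P_1,P_2,\ldots\subseteq V$. Its size is $\max_P|c(P)|$.

**Definition 3.** In the *streaming model*, each item has a description, and a known rule computes $p(S)$ from the descriptions of the items of $S$. An $r$-pass algorithm reads $V$ in a fixed order $r$ times and then outputs the descriptions of $k$ items of $V$. It must achieve its factor with probability at least $2/3$. Its memory is what it carries from one item to the next, and its running time is unrestricted.

Robinson et al. (2019) proposed SLC distributions as models of diversity and studied their modes. The class contains the strongly Rayleigh distributions, and in particular determinantal point processes. With unrestricted access to the items, local search finds the mode of any SLC distribution within a factor $k^{O(k)}$ (Anari et al., 2021).

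Less is known when the data must be summarized. Anari and Vuong (2022) gave composable core-sets with factor $k^{O(k)}$ for strongly Rayleigh distributions, but only $2^{O(k^2)}$ for SLC distributions. To our knowledge, the best lower bound has remained $k^{k-o(k)}$, proved for determinants and core-sets of polynomial size (Indyk et al., 2020). We close this gap and determine the effect of additional passes.

- Below the factor $2^{\binom k2}$, core-sets have unbounded size and one-pass algorithms need $\Omega(n/k)$ bits (Propositions 1 and 2). Above it, one pass suffices, storing a number of items that depends on $k$, $\rho$ and the accuracy but not on $n$ (Proposition 6).
- If $k\ge16(r+1)^3$, then $r$ passes lose a factor $\exp(\Omega(k^2/r^3))$ unless the memory is nearly linear in $n$ (Propositions 3 and 4). For $r\ge2$, storing $O(rk\sqrt n)$ items gives the factor $\exp(O(k+k^2r^{-3}\log r))$ (Proposition 7).

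Let $B$ be the symmetric $k$-linear form with $B(x,\ldots,x)=g(x)$. Inside $B$, the symbol $x^j$ stands for $j$ copies of $x$. We use two facts from Brändén and Huh (2020).

**(F1)** If the Hessian of $\big(\prod_{i\in A}\partial_i\big)g$ has at most one positive eigenvalue for every $(k-2)$-set $A$, then $p$ is SLC.

**(F2)** If $g$ is SLC, it remains so after differentiating in nonnegative directions or setting variables to zero. For nonnegative vectors $u_1,\ldots,u_{k-2}$, the bilinear form $B(\cdot,\cdot,u_1,\ldots,u_{k-2})$ has at most one positive eigenvalue.

## 2 Counterexamples

### 2.1 Core-sets and one pass

Fix $N\ge2$ and $0<\eta\le1/2$. The items are the words of length $1,\ldots,k$ over $\{1,\ldots,N\}$. Take orthonormal vectors $e_v$ indexed by words, and set
$$z_v=\eta^{|v|/2}e_v-\sum_{u\prec v}\eta^{|u|/2}e_u,\qquad \lambda_v=\prod_{l=1}^{|v|}\eta^{-(k-l)},$$
where $u\prec v$ ranges over nonempty proper prefixes. Define
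$$p(S)=\prod_{v\in S}\lambda_v\prod_{\{u,v\}\subseteq S}W_{uv},\qquad W_{uv}=\tfrac12\|z_u-z_v\|^2. \tag{1}$$
This nests, at $k$ scales, the antipodal-point idea used by Agarwal and Sharathkumar (2015) for the diameter of a point set.

**Proposition 1.** *Let $\alpha<(2/(1+\eta))^{\binom k2}$. Every $\alpha$-composable core-set for (1) has size at least $N$. Every one-pass algorithm with factor $\alpha$ needs more than $n/k$ bits on streams of $n=kN$ labelled words. On these streams, $\rho$ is bounded in terms of $k$ and $\eta$ alone.*

*Proof.* Fix a word $w$ of length $k$, with prefixes $w_0,w_1,\ldots,w_k$. Let $P_i$ consist of the $N$ one-letter extensions of $w_{i-1}$. Distinct $u,v\in P_i$ have $W_{uv}=\eta^i$. For $u\in P_i$ and $v\in P_j$ with $i<j$,
$$W_{uv}=\eta^i\big(1+\mathbf 1\{u=w_i\}\big)+\tfrac12\sum_{l=i+1}^j\eta^l ,$$
and the last term is at most $\eta^{i+1}$. These formulas give the claim about $\rho$.

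For a $k$-set $S\subseteq\bigcup_iP_i$, let $N_l$ count its words of length at least $l$. Then
$$\prod_{v\in S}\lambda_v\prod_{\{u,v\}\subseteq S}\eta^{\min(|u|,|v|)}=\eta^{\chi(S)},\qquad \chi(S)=\sum_{l=1}^k\Big[\tbinom{N_l}2-(k-l)N_l\Big].$$
The $l$-th summand is minimized over the integers at $N_l=k-l+1$. Hence $S^*=\{w_1,\ldots,w_k\}$ minimizes $\chi$, and
$$p(S^*)\ge2^{\binom k2}\eta^{\chi(S^*)},\qquad p(S)\le(1+\eta)^{\binom k2}\eta^{\chi(S^*)}\quad\text{if }S\cap S^*=\varnothing .$$
Every $\alpha$-approximate mode of $\bigcup_iP_i$ therefore contains some $w_i$.

If a core-set has size less than $N$, we can choose $w_i\in P_i\setminus c(P_i)$ for $i=1,\ldots,k$ in turn. This proves the first claim.

For the second, choose $w$ uniformly and stream $P_1,\ldots,P_k$. Each item is described by its word and an independent uniform $4k$-bit label, which $p$ ignores. Suppose that the memory has at most $N$ bits. Condition on the algorithm's coins, on $w_{i-1}$, and on the stream before $P_i$.

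The labels in $P_i$ are independent, so their mutual informations with the memory state after $P_i$ sum to at most $N$ bits. The last letter of $w_i$ is uniform and independent of the labels and the state. Thus that letter, the state, and the rest of the stream carry at most one bit about the label of $w_i$. By Fano's inequality, a valid output contains $w_i$ with probability at most $2/(4k)$. Summing over $i$, the algorithm succeeds with probability at most $1/2$. ∎

**Proposition 2.** *The distribution (1) is SLC, as are its restrictions.*

*Proof.* If $\sum_vx_v=0$, then $x^\top Wx=-\|\sum_vx_vz_v\|^2\le0$. So $W$ has at most one positive eigenvalue. Each Hessian in (F1) is a positive multiple of $DWD$ for a diagonal matrix $D$, and inherits this property. ∎

### 2.2 Several passes

Let $r\ge1$ and $L=2r+2$, and suppose that $k\ge2L^3$. Put $K=\lfloor k/L\rfloor$ and $J=K/(2L)$, so that $4\le L\le J$. Let $\xi_1,\ldots,\xi_L$ be independent, with density $f(t)=140(t-1)^3(2-t)^3$ on $[1,2]$ and distribution function $F$. For $y\in\mathbb Z_{\ge0}^L$, define
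$$\psi(s)=J+s+J\log(1+s/J),\qquad X_j=jJ+\xi_j\psi(y_j),\qquad H(y)=\mathbb E\min_{j\le L}X_j .$$
This is a smoothed form of Nemirovski's (1994) hard function for parallel convex optimization. The multiplicative noise and the logarithmic term will provide strong log-concavity.

If $y_t=0$, then $X_t\le(t+2)J\le X_j$ for all $j>t$. Consequently,
$$y_t=0\ \Longrightarrow\ H(y)\le(L+2)J\ \text{ and }H(y)\text{ does not depend on }y_{t+1},\ldots,y_L. \tag{2}$$

Let $N$ be even and let $\pi_A,\pi_B:[N]\to[N]$. Write $\pi_j=\pi_A$ for odd $j$ and $\pi_j=\pi_B$ for even $j$. Set $v_0=1$ and $v_j=\pi_j(v_{j-1})$. The $n=LNK$ items are the tuples $(j,a,\pi_j(a),b)$ with $j\in[L]$, $a\in[N]$ and $b\in[K]$. Let $T_j$ be the $K$ items that begin with $(j,v_{j-1})$. For a small absolute constant $\beta>0$, define
$$p(S)=\exp\big(\beta J\,H(|S\cap T_1|,\ldots,|S\cap T_L|)\big). \tag{3}$$
The descriptions of the items of $S$ determine $p(S)$. Indeed, we can follow the pointers from $v_0$ until the first class $T_t$ that $S$ misses, and later classes are irrelevant by (2).

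**Proposition 3.** *There is an absolute constant $c_0>0$ such that every $r$-pass algorithm with factor $\exp(c_0k^2/r^3)$ for (3) needs $\Omega(n/(kr^2))-O(\log n)$ bits.*

*Proof.* We use the pointer-chasing bound of Yehudayoff (2020). If Alice holds $\pi_A$ and Bob holds $\pi_B$, then a randomized protocol with at most $L-2$ messages that finds the parity of $v_L$ with probability $2/3$ communicates $\Omega(N/L)-O(L\log N)$ bits.

Since $LK\le k$, some $k$-set contains every $T_j$, and for this set $H\ge J+\psi(K)\ge(2L+2)J$. By (2), a set that misses some class loses a factor of at least
$$\exp(\beta J^2L)\ge\exp\big(\beta k^2/(16L^3)\big).$$
For small $c_0$, a successful output therefore meets every class, and so reveals $v_L$.

Stream the items with odd $j$ first. Alice and Bob simulate $r$ passes by sending the memory state $2r-1$ times, after which Bob announces the answer. This takes $L-2$ messages. The claim follows from $N\ge n/k$. ∎

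**Proposition 4.** *If $\beta$ is a sufficiently small absolute constant, the distribution (3) is SLC.*

*Proof.* All implied constants, and the positive constants $c$ and $C$, are absolute and independent of $\beta$. Fix $y$ and let
$$M_{ij}=H(y+e_i+e_j)-H(y+e_i)-H(y+e_j)+H(y).$$

*Step 1: formulas for $M$.* Fix $i$, and write $\psi(y_i)$, $\psi(y_i+1)$, $\psi(y_i+2)$ as $u$, $u+\delta$, $u+2\delta-\sigma$. The definition of $\psi$ gives
$$u\ge J,\qquad 1\le\delta\le2,\qquad \sigma\asymp J/u^2 .$$
For $\tau\in\mathbb R$, put $\theta=(\tau-iJ)/u$ and $\phi(w)=\mathbb E\min(\xi_iw,\theta u)$. Define
$$\begin{aligned}q_i(\tau)&=f(\theta)/u, & D_i(\tau)&=F(\theta)-F\big(\tfrac{\theta u}{u+\delta}\big),\\ \kappa_i(\tau)&=\min\{1,(\theta-1)_+\}, & E_i(\tau)&=\phi(u+2\delta-\sigma)-2\phi(u+\delta)+\phi(u).\end{aligned}$$
Here $q_i$ is the density of $X_i$, and $D_i$ is the increase in $\Pr(X_i>\tau)$ when $y_i$ grows by one. In particular, $D_i\ge0$ and $\int D_i=\delta\,\mathbb E\xi_i\le4$.

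Let $\Pi_{ij}(\tau)=\prod_{l\ne i,j}\Pr(X_l>\tau)$. The variable $\tau_i=\min_{j\ne i}X_j$ has density $\sum_{j\ne i}q_j\Pi_{ij}$. Conditioning on $\tau_i$ for the diagonal, and using $H=\int_0^\infty\prod_j\Pr(X_j>\tau)\,d\tau$ off the diagonal, we obtain
$$M_{ii}=\mathbb E\,E_i(\tau_i),\qquad M_{ij}=\int D_iD_j\Pi_{ij}\,d\tau\quad(i\ne j). \tag{4}$$

*Step 2: one-dimensional estimates.* Put $\zeta=J^{-4}$. We claim that, for every $\tau$,
$$D_i\lesssim q_i+\zeta,\qquad D_i+|E_i|\lesssim\frac{\kappa_i^2}u,\qquad E_i+\frac{D_i^2}{q_i+\zeta}\le-\frac{cJ\kappa_i^4}{u^2}+\frac C{J^3}. \tag{5}$$
As $w$ ranges over $[u,u+2\delta]$, the point $t=\theta u/w$ ranges over an interval $I$, and
$$F(t)\le\phi'(w)\le2F(t),\qquad \phi''(w)=-\frac{t^2f(t)}w,\qquad D_i=\int_u^{u+\delta}\frac{tf(t)}w\,dw .$$
If $\theta\le1$, then $D_i=E_i=\kappa_i=0$. If $\theta\ge4$, then $I\subseteq[2,\infty)$, so $D_i=0$, $E_i=-3\sigma/2$ and $\kappa_i=1$. In both cases (5) holds.

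Suppose that $1<\theta<4$. Then $I$ has right endpoint $\theta$ and length at most $16/u$. Let $d\le\kappa_i$ be the distance from $\theta$ to $\mathbb R\setminus(1,2)$, so that $q_i\asymp d^3/u$. On $I$, the formula for $f$ gives
$$f\lesssim\min\{d^3+u^{-3},\kappa_i^3\},\qquad |f'|\lesssim d^2+u^{-2},\qquad c\kappa_i^4-Cu^{-4}\le F\lesssim\kappa_i^4 .$$
These imply the first two bounds in (5), since $\sigma\lesssim1/u$.

For the third, put $\omega=(d^2+u^{-2})/u^2$. Both $tf(t)/w$ and $t^2f(t)/w$ have derivative $O(\omega)$ in $w$. Hence
$$D_i=\delta\theta q_i+O(\omega),\qquad E_i\le-\delta^2\theta^2q_i+O(\omega)-\sigma\min_IF .$$
Also $q_i+\zeta\gtrsim(d^3+u^{-3})/u$, so $\omega^2/(q_i+\zeta)\lesssim u^{-3}$ and
$$\frac{D_i^2}{q_i+\zeta}\le\delta^2\theta^2q_i+O(\omega+u^{-3}).$$
When we add the bound on $E_i$, the terms $\delta^2\theta^2q_i$ cancel. What remains is at most $(-cJ\kappa_i^4+C\kappa_i^2)/u^2+CJ^{-3}$. The inequality $C\kappa_i^2\le\frac c2J\kappa_i^4+\frac{C^2}{2cJ}$ now gives (5), with new constants.

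*Step 3: bounds on $M$.* Put $\mu_i=\mathbb E\,\kappa_i(\tau_i)^4/\psi(y_i)^2\le J^{-2}$. For $x\in\mathbb R^L$,
$$2x_ix_jD_iD_j\le x_i^2D_i^2\,\frac{q_j+\zeta}{q_i+\zeta}+x_j^2D_j^2\,\frac{q_i+\zeta}{q_j+\zeta}.$$
Insert this in (4) and use the density of $\tau_i$. This yields
$$x^\top Mx\le\sum_ix_i^2\left(\mathbb E\Big[E_i+\frac{D_i^2}{q_i+\zeta}\Big](\tau_i)+L\zeta\int\frac{D_i^2}{q_i+\zeta}\right).$$
By (5), the last integral is $O(\int D_i)=O(1)$. Since $L\zeta\le J^{-3}$,
$$x^\top Mx\le\sum_i\big(-cJ\mu_i+CJ^{-3}\big)x_i^2. \tag{6}$$
Inserting $D_j\lesssim q_j+\zeta$ in (4), and then using (5) and Jensen's inequality, also gives
$$\sum_j|M_{ij}|\lesssim\mathbb E\big[D_i+|E_i|\big](\tau_i)+J^{-3}\lesssim\sqrt{\mu_i}+J^{-3}. \tag{7}$$

*Step 4: the Hessian.* By (7), we have $|\beta JM_{ij}|\le1$ for small $\beta$. Use $|e^a-1-a|\le a^2$ for $|a|\le1$, and bound the error matrix by its absolute row sums. Then (6) and (7) give
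$$\sum_{i,j}\big(e^{\beta JM_{ij}}-1\big)x_ix_j\le\sum_i\Big((C\beta^2-c\beta)J^2\mu_i+\frac{C\beta}{J^2}\Big)x_i^2\le\frac{\|x\|^2}{3K}. \tag{8}$$
The last step holds for small $\beta$ because $K\le2J^2$.

Now let $|A|=k-2$ and $y_j=|A\cap T_j|$, and extend (3) to smaller sets by the same formula. On $V\setminus A$, the Hessian in (F1) is congruent to the matrix $W$ with zero diagonal and
$$W_{ab}=\frac{p(A+a+b)\,p(A)}{p(A+a)\,p(A+b)}\qquad(a\ne b).$$
This entry is $e^{\beta JM_{ij}}$ if $a\in T_i$ and $b\in T_j$. It is $1$ if either item lies in no class.

Take $z\in\mathbb R^{V\setminus A}$ with $\sum_az_a=0$, and put $x_i=\sum_{a\in T_i\setminus A}z_a$. Then
$$z^\top Wz\le\sum_{i,j}\big(e^{\beta JM_{ij}}-1\big)x_ix_j-\sum_ie^{\beta JM_{ii}}\sum_{a\in T_i\setminus A}z_a^2\le\frac{\|x\|^2}{3K}-\frac{\|x\|^2}{eK}\le0,$$
by (8) and Cauchy–Schwarz. Thus $W$ has at most one positive eigenvalue, and (F1) applies. ∎

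## 3 Algorithms

Let $p$ be any SLC distribution. For $y\ge0$ with $g(y)>0$, define the *score* of item $i$ by
$$\ell_i(y)=\frac{\partial_ig(y)}{k\,g(y)}=\frac{B(e_i,y^{k-1})}{g(y)} .$$
If $y$ is an integer vector with sum $m$, then multi-affinity and Euler's identity give
$$\sum_j\frac{y_j}m\,g(y+e_i-e_j)=g(y)\Big(1+\frac km\big((m-k+1)\ell_i(y)-1\big)\Big). \tag{9}$$
Such averaging over swaps is standard in optimal design (Madan et al., 2019). The next statement controls how much a score can grow when $y$ changes.

**Proposition 5.** *Let $y,z\ge0$ with $g(y),g(z)>0$. Put $a_j=B(z^j,y^{k-j})$ and $d_j=\log\frac{a_j^2}{a_{j-1}a_{j+1}}$. Then $d_j\ge0$, and for every item $i$,*
$$\frac{B(e_i,z^{k-1})}{B(y,z^{k-1})}\le\ell_i(y)\prod_{j=1}^{k-1}\Big(1+\sqrt{1-e^{-d_j}}\Big).$$

*Proof.* Put $b_j=B(e_i,z^j,y^{k-1-j})$. All $a_j$ and $b_j$ are positive, since $p>0$ and both vectors have at least $k$ nonzero entries.

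Fix $1\le j<k$ and let $\langle\cdot,\cdot\rangle=B(\cdot,\cdot,z^{j-1},y^{k-1-j})$. By (F2), the form
$$Q(u,v)=\langle u,y\rangle\langle v,y\rangle-\langle u,v\rangle\langle y,y\rangle$$
is positive semidefinite. Since $\langle e_i,e_i\rangle=0$,
$$Q(e_i,e_i)=b_{j-1}^2,\qquad Q(z,z)=a_j^2(1-e^{-d_j}),\qquad Q(e_i,z)=b_{j-1}a_j-b_ja_{j-1}.$$
Thus $d_j\ge0$, and Cauchy–Schwarz gives $b_j/a_j\le(b_{j-1}/a_{j-1})(1+\sqrt{1-e^{-d_j}})$. Multiply these inequalities over $j$. ∎

Bound each factor by $2$, and let $z$ tend to the indicator of a $(k-1)$-set $R$ with $i\notin R$. We get
$$p(R+i)\le2^{k-1}\ell_i(y)\sum_{j\notin R}y_j\,p(R+j), \tag{10}$$
which also holds, with equality, for $k=1$. We claim no novelty for (10). For inequalities of this kind see Anari et al. (2021), Hu and Xiao (2023), Bathija et al. (2026) and Chen et al. (2026). Proposition 7 will need the dependence on $d_j$.

The one-pass algorithm retains every item that improved a local search, as in Bhaskara et al. (2020). It also branches on retained items, as parameterized streaming algorithms do (Huang and Ward, 2023).

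**Proposition 6.** *For $0<\varepsilon\le1$, a deterministic one-pass algorithm achieves the factor $(1+\varepsilon)2^{\binom k2}$ and stores $(\mathrm{poly}(k/\varepsilon)\log2\rho)^k$ items. Another stores only $s=O(k+\log\rho)$ items and achieves the factor $2^{\binom k2}s^k$.*

*Proof.* Let $m=\lceil2k^2/\varepsilon\rceil$. Store the first $k$ items, and let $y$ be a nonnegative integer vector of sum $m$ that is positive exactly on them. When a later item $i$ has $\ell_i(y)>1/(m-k)$, store it and replace $y$ by the best vector $y+e_i-e_j$ with $y_j\ge1$.

By (9), each such swap multiplies $g(y)$ by at least $1+k/m^2$. Since $\min p\le g(y)\le m^k\max p$, this stores at most $\mathrm{poly}(k/\varepsilon)\log2\rho$ items.

Whenever an item $j$ is stored, start a recursive copy of the algorithm on the rest of the stream. The copy uses the same $m$ and the distribution $p(\cdot+j)$ of degree $k-1$, which is SLC by (F2). A copy of degree one keeps its best item. At the end, output the best $k$-set among all stored items. The recursion has depth $k$, which gives the memory bound.

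Let $i$ be the first item of an optimal set $R+i$. Either the top-level copy stores $i$, or by (10) it has stored an earlier item $j$ with
$$p(R+i)\le2^{k-1}\frac m{m-k}\,p(R+j).$$
The copy started at $i$, respectively $j$, sees all of $R$. By induction on the degree, the factor is at most $2^{\binom k2}(1-k/m)^{-k}\le(1+\varepsilon)2^{\binom k2}$.

For the second algorithm, let $Z$ start with the first $k$ items, and add item $i$ whenever $\ell_i(\mathbf 1_Z)>1/k$. Each addition at least doubles $g(\mathbf 1_Z)$. The final size $s$ therefore satisfies $2^{s-k}\le\binom sk\rho$, so $s=O(k+\log\rho)$.

Let $i_1,\ldots,i_k$ be an optimal set in order of arrival, and let $z_j$ be $\mathbf 1_Z$ just after $i_j$ is processed. We claim that
$$B(z_j^{\,j-1},e_{i_j},\ldots,e_{i_k})\le2^{k-j}B(z_j^{\,j},e_{i_{j+1}},\ldots,e_{i_k}).$$
If $i_j$ is stored, this follows from $e_{i_j}\le z_j$. Otherwise apply (10) to $x\mapsto B(z_j^{\,j-1},x^{k-j+1})$, which is SLC, has positive coefficients, and has the same scores as $g$ at $z_j$. Since $z_j\le z_{j+1}$, chaining these bounds gives
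$$\frac{\mathrm{OPT}(V)}{k!}\le2^{\binom k2}g(\mathbf 1_Z)\le2^{\binom k2}\frac{s^k}{k!}\,\mathrm{OPT}(Z).\qquad∎$$

For several passes we follow Clarkson's (1995) scheme of solving a sample and collecting its violators; see Assadi et al. (2019) for such schemes in streams. The cubic rate comes from combining it with Proposition 5.

**Proposition 7.** *For $r\ge2$, an $r$-pass algorithm stores $O(rk\sqrt n)$ items and achieves the factor $\exp(O(k+k^2r^{-3}\log r))$. Neither bound depends on $\rho$.*

*Proof.* We may assume $n>k^2$. Put $m=k^2$. For $G\subseteq V$ with $|G|\ge k$, fix a maximizer $y(G)$ of $g$ among nonnegative integer vectors of sum $m$ supported in $G$. Its violators are
$$U(G)=\{i:\ell_i(y(G))>1/(m-k+1)\}.$$
By (9), if $i\in U(G)$, then $i\notin G$ and $i\in\operatorname{supp}y(G+i)$.

In the first pass, store the first $k$ items and independent samples $R_1,\ldots,R_r$. Each sample contains each item independently with probability $q=k/\sqrt n$. Let $G_1$ consist of $R_1$ and the first $k$ items. In pass $t+1$, collect $U_t=U(G_t)$ and set $G_{t+1}=G_t\cup U_t\cup R_{t+1}$. Finally, output the best $k$-subset of $G_r$. The set $U_r$ appears only in the analysis.

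*Memory.* The set $G_t$ is the union of $R_t$ with a set independent of $R_t$. Hence
$$\Pr(i\in U_t)\le\Pr\big(i\in\operatorname{supp}y(G_t)\mid i\in R_t\big)\le\Pr\big(i\in\operatorname{supp}y(G_t)\big)/q .$$
Thus $\mathbb E|U_t|\le m/q=k\sqrt n$, and the expected number of stored items is $O(rk\sqrt n)$. Aborting at three times this bound fails with probability at most $1/3$.

*Scores.* Let $y_t=y(G_t)/m$ and $\Gamma_t=\log(g(y_t)/g(y_{t-1}))\ge0$. The sets $U_t$ are pairwise disjoint, and
$$\ell_i(y_t)\le\frac m{m-k+1}\le1+\frac1k\qquad(i\notin U_t). \tag{11}$$
For $t\ge2$, apply Proposition 5 with $y=y_{t-1}$ and $z=y_t$. The support of $y$ avoids $U_t$, so $a_{k-1}/a_k$ is an average of scores that satisfy (11). Summation by parts gives
$$\sum_{j=1}^{k-1}j\,d_j=\log\frac{a_k}{a_0}+k\log\frac{a_{k-1}}{a_k}\le\Gamma_t+1 .$$
If $i\in U_t$, then $i\notin U_{t-1}$. Proposition 5 and (11) then give
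$$\log\ell_i(y_t)\le1+\sum_{j=1}^{k-1}\min\{1,\sqrt{d_j}\}\le2+\frac k{r^3}+\sqrt{3(\Gamma_t+1)\log r}. \tag{12}$$
For the second inequality, bound the first $\lceil k/r^3\rceil$ terms by $1$. Apply Cauchy–Schwarz to the others, over which $\sum1/j\le3\log r$.

*Approximation.* Let $S^*$ be optimal, and define the nonincreasing sequence
$$\Phi_t=\log\frac{p(S^*)}{k^kg(y_t)} .$$
Since $g(y_r)\le \mathrm{OPT}(G_r)/k!$, the algorithm's factor is at most $e^{\Phi_r}k^k/k!\le e^{\Phi_r+k}$. The term $k^k/k!$ is the same rounding loss as in Nikolov (2015).

Log-concavity gives $\log g(x)\le\log g(y_t)+k\sum_ix_i\ell_i(y_t)-k$. Take $x_i=1/(k\ell_i(y_t))$ on $S^*$ and $x_i=0$ elsewhere. Then
$$\Phi_t\le\sum_{i\in S^*}\log\ell_i(y_t). \tag{13}$$
With (11) and the first inequality in (12), this shows that $\Phi_2\le k^2$. That settles the case $r<8$.

For $r\ge8$, call $t\in\{3,\ldots,r\}$ *light* if $|S^*\cap U_t|\le2k/r$. As the $U_t$ are disjoint, at least $r/2-2$ indices are light. For these, (11)–(13) give
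$$\Phi_t\le A+\sqrt{\Lambda\Gamma_t},\qquad A=O(k+k^2/r^4),\qquad \Lambda=12k^2r^{-2}\log r .$$
If $\Phi_r\le2A$, we are done. Otherwise $\Phi_{t-1}-\Phi_t=\Gamma_t\ge\Phi_t^2/(4\Lambda)$ at every light index. Each light index then satisfies
$$\Phi_t\le\tfrac12\Phi_{t-1}\qquad\text{or}\qquad\frac1{\Phi_t}-\frac1{\Phi_{t-1}}\ge\frac1{8\Lambda}.$$
One of the two alternatives occurs at least $r/4-1$ times. Therefore
$$\Phi_r\le\max\Big\{2^{1-r/4}k^2,\ \frac{8\Lambda}{r/4-1}\Big\}=O\Big(\frac{k^2\log r}{r^3}\Big).\qquad∎$$

## 4 Illustration

Suppose that $n$ is large compared with $k$ and $\log\rho$, and that an algorithm may store $n^{0.9}$ items. For strongly Rayleigh distributions, applying the core-sets of Anari and Vuong (2022) to blocks of the stream gives the factor $k^{O(k)}$ in one pass. The table shows the corresponding bounds for SLC distributions.

| Target factor | Passes necessary | Passes sufficient |
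|---|---|---|
| $(1+\varepsilon)2^{\binom k2}$ | $1$ | $1$ |
| $(1-\varepsilon)2^{\binom k2}$, for large $k$ | $2$ | $O(1)$ |
| $k^{O(k)}$ | $\Omega((k/\log k)^{1/3})$ | $O(k^{1/3})$ |
| $2^{O(k)}$ | $\Omega(k^{1/3})$ | $O((k\log k)^{1/3})$ |

The lower bound also applies to sampling. A sample from $p$ is a $10n^k$-approximate mode with probability at least $9/10$. So when $n$ is a sufficiently large polynomial in $k$, sampling within total variation distance $1/10$ with this memory takes $\Omega((k/\log k)^{1/3})$ passes.

We leave open whether the factor $\log r$ in Proposition 7 is needed, and what the exact constant is in the exponent $\Theta(k^2)$ for composable core-sets.
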